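\documentclass[final,1p,times]{elsarticle}

\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{que}{Question}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Closed paths and uniform exponential stability of arbitrary finite-state matrix-valued Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bxi$ be a nonhomogeneous Markov chain with values in a finite set of real $d$-by-$d$ matrices. Let $\rho_n$ be the largest spectral radius of the product along a closed path of length $n$ that has positive probability at some starting time. Dai, Huang and Huang proved that if the transition sign matrix is constant and the initial distribution is positive, then $\bxi$ is uniformly exponentially stable exactly when $\limsup_n\rho_n<1$. We remove both hypotheses, stability being understood uniformly in the starting time. We also show that a bound $\rho_n\le\gamma<1$ need only be checked for finitely many $n$, which do not depend on the transition probabilities. The proof answers a question of Dai on constrained switching. When the sign matrix is constant, we show that a set of lengths suffices to test the stability of every such chain if and only if it contains a multiple of every positive integer. This follows from a superpolynomial form of the Berger--Wang formula, for finite sets of matrices, that holds uniformly along an arithmetic progression of lengths.
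\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Fix a set $\bS=\{S_1,\dotsc,S_K\}\subset\mathbb{R}^{d\times d}$ and a Markov chain $\bxi=\{\xi_n\}_{n\ge0}$ on a probability space $(\Omega,\mathscr{F},\mathbb{P})$ with values in $\bS$. The transition probabilities may depend on time in any way. We call $\bxi$ \textit{uniformly exponentially stable} if there are $C>0$ and $0<\lambda<1$ such that, almost surely,
\begin{equation}\label{eq:ues}
\|\xi_m\xi_{m+1}\dotsm\xi_{m+n-1}\|\le C\lambda^n\qquad\textrm{for all }m\ge0,\ n\ge1.
\end{equation}
Our aim is to decide this property from the eigenvalues of products along closed paths.

\medskip
\textbf{Notations}: We write $\|\cdot\|$ for the Euclidean operator norm and $\rho(\cdot)$ for the spectral radius. A word $w=i_0\dotsm i_{n-1}$ in the letters $1,\dotsc,K$ has length $|w|=n$, and $S_w=S_{i_0}\dotsm S_{i_{n-1}}$. The word is \textit{non-ignorable} if
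\begin{equation*}
\mathbb{P}(\xi_m=S_{i_0},\dotsc,\xi_{m+n-1}=S_{i_{n-1}})>0\quad\textrm{for some }m\ge0.
\end{equation*}
It is a \textit{non-ignorable closed path} if $wi_0$ is non-ignorable. Put
\begin{align*}
\rho_n(\bxi)&=\max\{\rho(S_w)\colon w\textrm{ is a non-ignorable closed path},\ |w|=n\},\\
\hat\rho(\bxi)&=\lim_{n\to\infty}\max\{\|S_w\|^{1/n}\colon w\textrm{ is non-ignorable},\ |w|=n\},
\end{align*}
with $\max\emptyset=0$. Subwords of non-ignorable words are non-ignorable. Hence the limit exists, and uniform exponential stability is equivalent to $\hat\rho(\bxi)<1$.

The chain has a \textit{constant transition sign matrix} $\mathbb{S}=(s_{ij})\in\{0,1\}^{K\times K}$ if, whenever $\mathbb{P}(\xi_n=S_i)>0$, the probability of moving from $S_i$ to $S_j$ at time $n$ is positive exactly when $s_{ij}=1$. If, in addition, every state has positive initial probability, then every non-ignorable word already occurs with $m=0$. In that case our definitions agree with those of \cite{DHH}, where only $m=0$ is used. In general all starting times are needed: for the scalar sequence $\frac12,1,1,\dotsc$, every product starting at time $0$ equals $\frac12$, yet there is no decay.

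\subsection{Motivations}\label{sec1.1}

For unconstrained products, Shih, Wu and Pang \cite{SWP} showed that stability is equivalent to a bound $\rho(S_w)\le\gamma<1$ for all long words. Dai, Huang and Huang \cite[Theorem~1.1]{DHH} extended this to chains with a constant sign matrix and a positive initial distribution, for which they proved
\begin{equation}\label{eq:dhh}
\bxi\textrm{ is uniformly exponentially stable}\iff\limsup_{n\to\infty}\rho_n(\bxi)<1.
\end{equation}
Their journal article \cite{DHH2} also assumes a constant sign matrix. This hypothesis allows closed paths to be repeated, and Kozyakin's lift \cite{Koz} then turns the problem into an unconstrained one.

Two questions remain. The first is \textit{whether the hypothesis is needed}. For an arbitrary compact shift-invariant set of switching signals, Dai \cite[Theorem~B]{Dai} obtained the analogue of the Shih--Wu--Pang criterion assuming that the unconstrained joint spectral radius equals $1$. He asked whether this assumption can be dropped \cite[Question~3]{Dai}. The known formulas for the growth rate of spectral radii \cite{AB,Mor12,Dai} do not settle the matter, since $\rho_n\le\gamma$ is compatible with $\rho_n^{1/n}\to1$.

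The second question is \textit{which lengths have to be examined}. In the unconstrained case with $\hat\rho>0$, the Berger--Wang formula \cite{BW} says that $\limsup_n\rho_n^{1/n}=\hat\rho$. Breuillard \cite[Theorem~2]{Bre} sharpened this to $\limsup_n\rho_n/\hat\rho^{\,n}=1$. For finite sets of matrices, Morris \cite[Theorem~1.2]{Mor10} proved
\begin{equation}\label{eq:morris}
\hat\rho-\max_{n\le Q}\rho_n^{1/n}=O(Q^{-r})\qquad\textrm{for every }r>0.
\end{equation}
These results produce good words but do not prescribe their lengths. Taking powers does not help, because a ratio $1-\varepsilon$ at length $q$ yields only $(1-\varepsilon)^k$ at length $kq$. For nonnegative matrices, Bui \cite{Bui} has estimates at prescribed lengths, but they lose a constant factor.

\subsection{Main statements}\label{sec1.2}

The first theorem makes no assumption on the transition probabilities or the initial distribution.

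\begin{thm}\label{thmA}
For every $\bS$-valued Markov chain $\bxi$, the following are equivalent.
\begin{enumerate}
\item[$(1)$] $\bxi$ is uniformly exponentially stable.
\item[$(2)$] For some $\gamma<1$ and $N$, every non-ignorable word $w$ with $|w|>N$ has $\rho(S_w)\le\gamma$.
\item[$(3)$] For some $\gamma<1$ and some integer $q\ge1$, we have $\rho_n(\bxi)\le\gamma$ for all multiples $n$ of $q$.
\end{enumerate}
Moreover, given $d$, $K$, $q$, $b\ge1$ and $0<\gamma<1$, there are an integer $M$ and constants $C>0$, $0<\lambda<1$, depending only on these five numbers, with the following property. If $\max_k\|S_k\|\le b$ and
\begin{equation*}
\rho_n(\bxi)\le\gamma\qquad\textrm{for }n=q,2q,\dotsc,Mq,
\end{equation*}
then \eqref{eq:ues} holds.
\end{thm}

The right side of \eqref{eq:dhh} follows from (2) and implies (3), so \eqref{eq:dhh} holds for every chain. The proof does not use the Markov property. It also gives a statement about infinite sets of matrices.

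\begin{thm}\label{thmB}
Let $(A_n)_{n\ge0}$ be real or complex $d$-by-$d$ matrices of norm at most $b$. Suppose that $\rho(A_m\dotsm A_{m+n-1})\le\gamma<1$ for all $m\ge0$ and $n\ge N$. Then $\|A_m\dotsm A_{m+n-1}\|\le C\lambda^n$ for all $m\ge0$ and $n\ge1$, where $C>0$ and $0<\lambda<1$ depend only on $d,b,\gamma,N$.
\end{thm}

Applied along each admissible switching signal (after transposition, to match the order of multiplication in \cite{Dai}), this answers \cite[Question~3]{Dai} affirmatively.

Under the sign hypothesis of \cite{DHH}, much less information is needed.

\begin{thm}\label{thmC}
Let $\bxi$ have a constant transition sign matrix, and let $r>0$. There is $C=C(\bxi,r)$ such that for every integer $Q\ge1$ there is an integer $1\le q\le Q$ with
\begin{equation}\label{eq:main}
(1-CQ^{-r})\,\hat\rho(\bxi)^n\le\rho_n(\bxi)\le\hat\rho(\bxi)^n\qquad\textrm{for all }n=q,2q,3q,\dotsc.
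\end{equation}
Consequently, $\bxi$ is uniformly exponentially stable if and only if there is $r>0$ such that, for infinitely many $Q$, each $q\le Q$ has a multiple $n$ with $\rho_n(\bxi)\le1-Q^{-r}$.
\end{thm}

For example, a chain with a constant sign matrix is stable as soon as $\rho_{m!}(\bxi)\le1-m^{-100}$ for infinitely many $m$. The case $n=q$ of \eqref{eq:main} already gives \eqref{eq:morris}. What is new is that the error does not grow with $n$. This leads to a complete answer to the second question for such chains.

\begin{thm}\label{thmD}
For a set $\mathcal{L}$ of positive integers, the following are equivalent.
\begin{enumerate}
\item[$(1)$] $\mathcal{L}$ contains a multiple of every positive integer.
\item[$(2)$] For all $d$ and $K$, every chain with a constant transition sign matrix and $\sup_{n\in\mathcal{L}}\rho_n(\bxi)<1$ is uniformly exponentially stable.
\item[$(3)$] The assertion in $(2)$ holds for i.i.d.\ sequences with $d=K=2$.
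\end{enumerate}
The sign hypothesis in $(2)$ cannot be dropped: there are a set $\mathcal{L}$ satisfying $(1)$ and a chain that is not uniformly exponentially stable, although $\rho_n(\bxi)=0$ for all $n\in\mathcal{L}$.
\end{thm}

Condition (1) survives the removal of finitely many elements. So, when the sign matrix is constant, the upper limit in \eqref{eq:dhh} may be taken along any such $\mathcal{L}$, however sparse.

\subsection{Outline}\label{sec1.3}

Section~\ref{sec2} reduces Theorems~\ref{thmA}--\ref{thmC} to two deterministic statements. Section~\ref{sec3} provides three tools: a lower bound for the spectral radius of a cocycle at return times, a gluing inequality for products that are nearly of rank one, and a family of short cycles through the prefixes of a single sequence. In Section~\ref{sec4} the first tool is used for arbitrary chains, and the other two are used to build closed paths of prescribed length. Theorem~\ref{thmD} is proved there as well. Section~\ref{sec5} closes with a question.

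\section{Deterministic forms of the main statements}\label{sec2}

For arbitrary chains, we need the following fact about finite strings of labelled matrices.

\begin{thm}\label{thm:finite}
Given $d$, $K$, $b\ge1$ and $0<\gamma<1$, there is an integer $M=M(d,K,b,\gamma)\ge1$ with the following property. Let $A_0,\dotsc,A_{M-1}\in\mathbb{R}^{d\times d}$ have norm at most $b$, and let $\ell_0,\dotsc,\ell_M\in\{1,\dotsc,K\}$. Suppose that, for $0\le s<t\le M$,
\begin{equation}\label{eq:label}
\ell_s=\ell_t\quad\Longrightarrow\quad\rho(A_s\dotsm A_{t-1})\le\gamma.
\end{equation}
Then $\|A_0\dotsm A_{M-1}\|\le1/2$.
\end{thm}

For $K=1$ and $\gamma$ sufficiently small in terms of $d$ and $b$, this follows from an inequality of Oreg\'on-Reyes \cite[Theorem~1.2]{OR}. We need every $\gamma<1$.

\begin{proof}[Proof of Theorems~\ref{thmA} and \ref{thmB} from Theorem~\ref{thm:finite}]
In Theorem~\ref{thmA}, $(1)\Rightarrow(2)$ holds because $\rho(\cdot)\le\|\cdot\|$, and $(2)\Rightarrow(3)$ holds with any $q>N$. It remains to prove the last assertion, which contains $(3)\Rightarrow(1)$.

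Take $M=M(d,K,b^q,\gamma)$. Let $w=i_0\dotsm i_{Mq-1}$ be non-ignorable, and choose a letter $i_{Mq}$ such that $wi_{Mq}$ is non-ignorable. Set
\begin{equation*}
A_t=S_{i_{tq}}\dotsm S_{i_{(t+1)q-1}},\qquad \ell_t=i_{tq}.
\end{equation*}
If $s<t$ and $\ell_s=\ell_t$, then $i_{sq}\dotsm i_{tq-1}$ is a non-ignorable closed path of length $(t-s)q$. So \eqref{eq:label} holds, and $\|S_w\|\le1/2$. Cutting an arbitrary non-ignorable word into pieces of length $Mq$ and a shorter remainder gives \eqref{eq:ues} with $C=2b^{Mq}$ and $\lambda=2^{-1/(Mq)}$.

For Theorem~\ref{thmB}, we may assume $b\ge1$ and $\gamma>0$. Group the matrices into blocks of length $N$, starting at time $m$, and argue in the same way with a single label. A complex matrix may be viewed as a real matrix of size $2d$ with the same norm and spectral radius.
\end{proof}

For a family $\A=(A_1,\dotsc,A_K)$ of real square matrices of the same size, put
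\begin{equation*}
\rho_n(\A)=\max_{|w|=n}\rho(A_w),\qquad \hat\rho(\A)=\lim_{n\to\infty}\max_{|w|=n}\|A_w\|^{1/n},
\end{equation*}
where now all words are allowed. Taking powers of a word shows that $\rho_n(\A)\le\hat\rho(\A)^n$.

\begin{thm}\label{thm:free}
Suppose that $\hat\rho(\A)=1$, and let $r>0$. There is $C$ such that for every integer $Q\ge1$ there is an integer $1\le q\le Q$ with $\rho_n(\A)\ge1-CQ^{-r}$ for all multiples $n$ of $q$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thmC} from Theorem~\ref{thm:free}]
Delete the states that are almost surely never visited. Each row of $\mathbb{S}$ then contains a $1$. By the Markov property, $w=i_0\dotsm i_{n-1}$ is non-ignorable exactly when $s_{i_0i_1}\dotsm s_{i_{n-2}i_{n-1}}=1$.

We use Kozyakin's lift \cite{Koz}, as in \cite{DHH}. Let $e_k$ be the $k$th standard column vector, let $\mathbb{S}_k$ be the $k$th row of $\mathbb{S}$, and put $A_k=(e_k\mathbb{S}_k)\otimes S_k$. Then
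\begin{equation*}
A_w=s_{i_0i_1}\dotsm s_{i_{n-2}i_{n-1}}\,(e_{i_0}\mathbb{S}_{i_{n-1}})\otimes S_w.
\end{equation*}
The matrix $e_{i_0}\mathbb{S}_{i_{n-1}}$ has spectral radius $s_{i_{n-1}i_0}$ and norm in $[1,\sqrt K]$. Therefore $\rho_n(\A)=\rho_n(\bxi)$ and $\hat\rho(\A)=\hat\rho(\bxi)$. If $\hat\rho(\bxi)=0$, then \eqref{eq:main} is trivial. Otherwise it follows from Theorem~\ref{thm:free} by rescaling.

If $\bxi$ is stable, then $\rho_n(\bxi)\to0$, so the stated criterion holds with $r=1$. If $\bxi$ is not stable, then $\hat\rho(\bxi)\ge1$. Given $r>0$, apply \eqref{eq:main} with exponent $r+1$. For every $Q>C$ we obtain $q\le Q$ all of whose multiples satisfy $\rho_n(\bxi)\ge1-CQ^{-r-1}>1-Q^{-r}$. So the criterion fails.
\end{proof}

\section{Return times, gluing and short cycles}\label{sec3}

\subsection{The spectral radius at return times}

Let $T$ be an invertible ergodic measure-preserving map of a standard probability space $(X,\mu)$. Let $A\colon X\to\mathbb{R}^{d\times d}$ be measurable with $\log^+\|A\|\in L^1(\mu)$. Write
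\begin{equation*}
A^{(n)}(x)=A(x)A(Tx)\dotsm A(T^{n-1}x),
\end{equation*}
acting on row vectors. The Lyapunov exponents are the almost sure exponential growth rates of the singular values of $A^{(n)}$, and $\chi=\chi(\mu)$ denotes the largest.

We use the multiplicative ergodic theorem for possibly singular matrices over an invertible base \cite{FLQ} in the following form. If $\chi>-\infty$ has multiplicity one, then almost everywhere there is a measurable splitting $\mathbb{R}^d=E(x)\oplus F(x)$ with $\dim E(x)=1$ and $E(x)A(x)=E(Tx)$. The limit $\lim_n\frac1n\log\|vA^{(n)}(x)\|$ equals $\chi$ for $0\ne v\in E(x)$, and it is smaller than $\chi$ for $v\in F(x)$.

\begin{prop}\label{prop:return}
Suppose that $\chi>-\infty$ and $\mu(G)>0$. Then, for almost every $x\in G$,
\begin{equation*}
\limsup_{n\to\infty,\ T^nx\in G}e^{-n\chi}\rho(A^{(n)}(x))\ge1.
\end{equation*}
\end{prop}

Avila and Bochi \cite{AB} for $\mathrm{SL}(2,\mathbb{R})$, and Morris \cite{Mor12} in general, used the recurrence of Oseledets spaces to prove $\limsup_n\frac1n\log\rho(A^{(n)}(x))=\chi$. We combine their idea with Atkinson's recurrence theorem \cite{Atk}, whose short proof is included, to remove the subexponential loss.

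\begin{proof}
Rescale so that $\chi=0$, and let $k$ be the multiplicity of this exponent. The top exponent of $\wedge^kA$ is $0$ and is simple, and $\rho(\wedge^kA^{(n)})\le\rho(A^{(n)})^k$. So we may assume $k=1$. Choose measurably a unit vector $v(x)\in E(x)$, and put $f_n(x)=\log\|v(x)A^{(n)}(x)\|$. Then, almost everywhere,
\begin{equation*}
v(x)A^{(n)}(x)=\pm e^{f_n(x)}v(T^nx),\qquad f_{m+n}(x)=f_m(x)+f_n(T^mx),\qquad f_n(x)=o(n).
\end{equation*}

We claim that for every measurable set $G'$ and every integer $N\ge1$, almost every $x\in G'$ admits $n\ge N$ with $T^nx\in G'$ and $|f_n(x)|<1/N$. Suppose that the set $G_0\subset G'$ where this fails has positive measure. A typical point $y$ visits $G_0$ with positive frequency. Keeping every $N$th visit gives times $n_1<n_2<\dotsb$ with gaps at least $N$ and with $n_j=O(j)$. For $i<j$, the definition of $G_0$ gives
\begin{equation*}
|f_{n_j}(y)-f_{n_i}(y)|=|f_{n_j-n_i}(T^{n_i}y)|\ge1/N.
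\end{equation*}
But $f_{n_1}(y),\dotsc,f_{n_j}(y)$ lie in an interval of length $o(j)$. This contradiction proves the claim.

Apply the claim to all $N$ and all sets $G'=G\cap v^{-1}(O)$, where $O$ runs through a countable base of the unit sphere. For almost every $x\in G$ we obtain a sequence of times $n\to\infty$ along which
\begin{equation*}
T^nx\in G,\qquad v(T^nx)\to v(x),\qquad f_n(x)\to0.
\end{equation*}
On the other hand, $A^{(n)}(x)$ tends to zero on $F(x)$. Along a subsequence, $A^{(n)}(x)$ therefore converges to $P$ or to $-P$, where $P$ is the projection onto $E(x)$ along $F(x)$. Since $\rho$ is continuous and $\rho(\pm P)=1$, the proposition follows.
\end{proof}

\subsection{Gluing products that are nearly of rank one}

Let $B_1,\dotsc,B_K\in\mathbb{R}^{D\times D}$, now acting on column vectors. Assume that for some operator norm $\|\cdot\|_*$ and some $C_0,\alpha>0$,
\begin{equation}\label{eq:rankone}
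\max_k\|B_k\|_*\le1,\qquad\textrm{every $2\times2$ minor of $B_w$ has modulus at most }C_0e^{-\alpha|w|}.
\end{equation}
Define the \textit{defect} of a word by $\delta(w)=1-\|B_w\|_*\in[0,1]$. The defect of a subword is at most that of the whole word. Part (a) below is an elementary relative of the avalanche principle of Goldstein and Schlag \cite{GS}.

\begin{lemma}\label{lem:glue}
Under \eqref{eq:rankone} there is $C_1$ such that the following hold for every nonempty word $u$.
\begin{enumerate}
\item[$(a)$] For all words $y,z$, possibly empty, $\delta(yuz)\le\delta(yu)+\delta(uz)+C_1e^{-\alpha|u|}$.
\item[$(b)$] If $w$ begins with $u$, then $\rho(B_w)\ge1-\delta(wu)-C_1e^{-\alpha|u|/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose vectors $v,v'$ and functionals $\varphi,\varphi'$, all of norm one, with $\varphi B_{yu}v'=\|B_{yu}\|_*$ and $\varphi'B_{uz}v=\|B_{uz}\|_*$. Consider
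\begin{equation*}
\det\begin{pmatrix}(\varphi B_y)B_u(B_zv)&(\varphi B_y)B_uv'\\ \varphi'B_u(B_zv)&\varphi'B_uv'\end{pmatrix}.
\end{equation*}
By the Cauchy--Binet formula, this is a linear combination of the $2\times2$ minors of $B_u$. Its coefficients are uniformly bounded, because $\varphi B_y$ and $B_zv$ have norm at most one. Hence
\begin{equation*}
\|B_{yu}\|_*\|B_{uz}\|_*\le\|B_{yuz}\|_*\|B_u\|_*+C_1e^{-\alpha|u|}\le\|B_{yuz}\|_*+C_1e^{-\alpha|u|}.
\end{equation*}
The left side is at least $1-\delta(yu)-\delta(uz)$, which gives (a).

(b) Write $w=uy$, $U=B_u$ and $Y=B_y$. The identity
\begin{equation*}
\big(UYU-\tr(UY)\,U\big)_{ij}=\sum_{k,l}Y_{kl}\,(U_{ik}U_{lj}-U_{ij}U_{lk})
\end{equation*}
shows that $1-\delta(wu)=\|UYU\|_*\le|\tr B_w|+O(e^{-\alpha|u|})$. Order the eigenvalues $\lambda_1,\dotsc,\lambda_D$ of $B_w$ by decreasing modulus. The entries of $\wedge^2B_w$ are the $2\times2$ minors of $B_w$, so for $i\ge2$,
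\begin{equation*}
|\lambda_i|^2\le|\lambda_1\lambda_2|=\rho(\wedge^2B_w)=O(e^{-\alpha|u|}).
\end{equation*}
Thus $|\tr B_w|\le\rho(B_w)+O(e^{-\alpha|u|/2})$. All implied constants are independent of the words, so (b) follows after enlarging $C_1$.
\end{proof}

\subsection{Short cycles through the prefixes of one sequence}

Bressaud and Quas \cite{BQ} showed that a subshift is approximated to depth $L$ by a periodic orbit whose period is subexponential in $L$. We need such orbits at all large dyadic depths, passing near one fixed point, so that they can be concatenated. The proof is an entropy version of their counting argument.

\begin{lemma}\label{lem:cycles}
Let $X\subset\{1,\dotsc,K\}^{\mathbb{Z}_+}$ be a nonempty closed set that the shift maps into itself, and let $\kappa>0$. There are $x\in X$ and $j_0$ with the following property. For every $L=2^j$ with $j\ge j_0$, there are words $a_1,\dotsc,a_s$ of length $L$ such that
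\begin{equation*}
a_1=x_0\dotsm x_{L-1},\qquad sL\le e^{\kappa L},
\end{equation*}
and each of the words $a_1a_2,\dotsc,a_{s-1}a_s,a_sa_1$ occurs in a point of $X$.
\end{lemma}

\begin{proof}
Fix a shift-invariant probability measure $\mu$ on $X$, and write $\mu[a]$ for the measure of the cylinder of sequences beginning with $a$. Put
\begin{equation*}
H_L=-\sum_{|a|=L}\mu[a]\log\mu[a],\qquad I_L=2H_L-H_{2L}\ge0.
\end{equation*}
Since $I_L/L=2\big(H_L/L-H_{2L}/(2L)\big)$, telescoping gives
\begin{equation}\label{eq:telescope}
\sum_{j\ge0}2^{-j}I_{2^j}\le2H_1<\infty.
\end{equation}

Fix $L$ and put $g=\lceil e^{\kappa L/2}\rceil\ge2$. Form the directed graph whose vertices are the words $a$ of length $L$ with $\mu[a]>0$, with an edge $a\to a'$ when $\mu[aa']>0$. Let $Z_L$ be the set of vertices that lie on no closed walk with between $1$ and $2g$ edges. Write $\mu(Z_L)=\sum_{a\in Z_L}\mu[a]$. We shall prove
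\begin{equation}\label{eq:bad}
\mu(Z_L)\le\frac{I_L+1}{\log g}.
\end{equation}

For a sequence $\mathbf a=(a_1,\dotsc,a_g)$ of vertices, let $t(\mathbf a)$ be the number of indices $i$ with $a_i\in Z_L$, and let $\Pi(\mathbf a)=\prod_i\mu[a_i]$. If $\mathbf a$ is a walk, then its entries in $Z_L$ are distinct. Permuting these entries among their positions gives a class of $t(\mathbf a)!$ sequences, all with the same weight $\Pi$.

Such a class contains only one walk. Indeed, in two different walks of the same class, some two vertices of $Z_L$ would appear in opposite orders. Joining the two segments between them would give a closed walk through these vertices with fewer than $2g$ edges. So different walks have disjoint classes. As $\Pi$ has total mass one,
\begin{equation}\label{eq:count}
\sum_{\mathbf a\textrm{ a walk}}t(\mathbf a)!\,\Pi(\mathbf a)\le1.
\end{equation}

Now choose a random walk with law
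\begin{equation*}
\nu(\mathbf a)=\mu[a_1]\prod_{i=1}^{g-1}\frac{\mu[a_ia_{i+1}]}{\mu[a_i]}.
\end{equation*}
By invariance of $\mu$, every pair of consecutive vertices has law $(a,a')\mapsto\mu[aa']$. Hence
\begin{equation*}
\mathbb{E}_\nu\,t=g\,\mu(Z_L),\qquad \mathbb{E}_\nu\log(\nu/\Pi)=(g-1)I_L.
\end{equation*}
Jensen's inequality and \eqref{eq:count} give $\mathbb{E}_\nu\log(t!\,\Pi/\nu)\le0$, that is, $\mathbb{E}_\nu\log t!\le(g-1)I_L$. Since $t!\ge g^te^{-g}$, we get $g\,\mu(Z_L)\log g-g\le gI_L$. This proves \eqref{eq:bad}.

As $\log g\ge\kappa L/2$, the bounds \eqref{eq:telescope} and \eqref{eq:bad} show that $\sum_j\mu(Z_{2^j})<\infty$. By the Borel--Cantelli lemma, for almost every $x$ and all large $j$, the prefix of $x$ of length $L=2^j$ is a vertex outside $Z_L$. It therefore lies on a closed walk with $s\le2g$ edges. Finally, $2gL\le e^{\kappa L}$ for large $L$.
\end{proof}

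\section{Proofs of the stability criteria}\label{sec4}

\subsection{Arbitrary chains}

We use the following consequence of the semi-uniform subadditive ergodic theorem \cite{Sch,SS}; see \cite[Section~3]{Mor10} or \cite[Lemma~2.4]{Dai} for a version allowing singular matrices. If $T$ is a homeomorphism of a nonempty compact metric space $X$ and $A\colon X\to\mathbb{R}^{d\times d}$ is continuous, then
\begin{equation}\label{eq:variational}
\lim_{n\to\infty}\frac1n\log\max_{x\in X}\|A^{(n)}(x)\|=\max_{\mu\textrm{ ergodic}}\chi(\mu).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Consider the compact metrizable space of all two-sided sequences $x=(A_t,\ell_t)_{t\in\mathbb{Z}}$ with $\|A_t\|\le b$ and $\ell_t\in\{1,\dotsc,K\}$. Let $T$ be the shift, and put $A(x)=A_0$. Let $X_R$ be the closed set on which \eqref{eq:label} holds for $-R\le s<t\le R$. Then $X=\bigcap_RX_R$ is compact and invariant. It is nonempty, since it contains the sequences of zero matrices.

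Let $\mu$ be an ergodic measure on $X$, and suppose that $\chi(\mu)\ge0$. Choose a label $k$ such that $G=\{\ell_0=k\}$ has positive measure. Proposition~\ref{prop:return} gives $x\in X$ and $n\ge1$ with $\ell_0=\ell_n=k$ and $\rho(A_0\dotsm A_{n-1})>\gamma$. This contradicts the definition of $X$.

So both sides of \eqref{eq:variational} are negative, and there is $m\ge1$ such that $\|A_0\dotsm A_{m-1}\|<1/2$ on $X$. The compact set where this inequality fails is disjoint from $X$. It is therefore disjoint from $X_R$ for some $R\ge m$.

Choose $h\ge1$ with $b^{2R}2^{-h}\le1/2$, and put $M=2R+hm$. Extend a string satisfying the hypothesis of the theorem arbitrarily to a two-sided sequence $x$. For $0\le i<h$ we have $T^{R+im}x\in X_R$, so
\begin{equation*}
\|A_{R+im}\dotsm A_{R+(i+1)m-1}\|<1/2.
\end{equation*}
These $h$ blocks cover all but $2R$ of the factors. Hence $\|A_0\dotsm A_{M-1}\|\le b^{2R}2^{-h}\le1/2$.
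\end{proof}

\subsection{Closed paths of prescribed length}

Recall that a finite family of real matrices can be put in simultaneous block triangular form with irreducible diagonal blocks, and that its joint spectral radius $\hat\rho$ is the largest of those of the blocks. Recall also that an irreducible family with $\hat\rho=1$ has bounded products. See \cite{BW,Els} and \cite[Chapters~1 and~2]{Jun}.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We may assume $r\ge1$. Let $d$ denote the size of the matrices.

\textit{Step 1: reduction to \eqref{eq:rankone}.} Passing to a diagonal block does not increase any $\rho(A_w)$. So we may assume that $\sup_w\|A_w\|<\infty$. We now pass to an exterior power, a device used by Morris \cite{Mor10,Mor13}. Let $p\le d$ be the largest integer such that the family $B_k=\wedge^pA_k$ has joint spectral radius $1$. Its products are bounded, and since $\rho(A_w)\le1$,
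\begin{equation}\label{eq:compare}
\rho(B_w)\le\rho(A_w)^p\le\rho(A_w).
\end{equation}
The norm $\|v\|_*=\sup_w\|B_wv\|$, with the empty word included, satisfies $\|B_k\|_*\le1$.

If $p=d$, then the $B_k$ are scalars and \eqref{eq:rankone} holds with $\alpha=1$. If $p<d$, then comparing singular values gives
\begin{equation*}
\|{\wedge^2}B_w\|=\|{\wedge^{p-1}}A_w\|\,\|{\wedge^{p+1}}A_w\|.
\end{equation*}
The first factor is bounded. The second decays exponentially in $|w|$, uniformly in $w$, by the maximality of $p$. So \eqref{eq:rankone} holds in this case too.

\textit{Step 2: cycles of small defect.} By submultiplicativity, $\max_{|w|=n}\|B_w\|_*\ge1$ for every $n$. Thus there are words of defect zero of every length. By compactness, the set $X$ of one-sided sequences all of whose finite subwords have defect zero is nonempty. It is closed, and the shift maps it into itself.

Apply Lemma~\ref{lem:cycles} to $X$ with $\kappa=\alpha/(8r)$. For $j\ge j_0$, let $u_j$ be the prefix of $x$ of length $2^j$, and let $c_j=a_1\dotsm a_s$ be the concatenation of the words given by the lemma. Then $c_j$ begins with $u_j$, and its length $m_j$ is at most $e^{\kappa2^j}$. Put
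\begin{equation*}
\eta_j=C_1m_je^{-\alpha2^j},\qquad \varepsilon_j=e^{-\alpha2^j/2}.
\end{equation*}

Suppose that a word $z$ begins with $u_j=a_1$. Prepend $a_s,a_{s-1},\dotsc,a_1$ to it, one at a time. At each step the first two blocks of the new word form a word of defect zero. By Lemma~\ref{lem:glue}(a), the defect grows by at most $C_1e^{-\alpha2^j}$ at each step. Hence
\begin{equation}\label{eq:prepend}
\delta(c_jz)\le\delta(z)+\eta_j\qquad\textrm{whenever $z$ begins with }u_j.
\end{equation}
Since $3\kappa\le\alpha/2$, we have $m_{j+1}\eta_j\le C_1e^{(3\kappa-\alpha)2^j}\le C_1\varepsilon_j$. Therefore $\eta_j\to0$, and there is $C_2$ such that
\begin{equation}\label{eq:tail}
\sum_{j\ge i}m_{j+1}\eta_j\le C_2\varepsilon_i\qquad\textrm{for all }i\ge j_0.
\end{equation}

\textit{Step 3: reaching the exact length.} Fix $i\ge j_0$, and let $n$ be any positive multiple of $m_i$. Choose $J>i$ so large that $n\eta_J\le\varepsilon_i$. We claim that there are integers $k_j\ge0$ with
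\begin{equation}\label{eq:digits}
n=\sum_{j=i}^Jk_jm_j,\qquad k_j<m_{j+1}\ \textrm{ for }i\le j<J,\qquad k_J\le n.
\end{equation}
Start with $n_i=n$. Given a nonnegative multiple $n_j$ of $m_j$, where $j<J$, let $k_j$ be the remainder of $n_j/m_j$ on division by $m_{j+1}$. Then $n_{j+1}=n_j-k_jm_j$ is a nonnegative multiple of $m_{j+1}$. Finish with $k_J=n_J/m_J$. This proves \eqref{eq:digits}.

The word
\begin{equation*}
w=c_i^{k_i}c_{i+1}^{k_{i+1}}\dotsm c_J^{k_J}
\end{equation*}
has length exactly $n$, and it begins with $u_i$. Build $wu_J$ from right to left, starting with $u_J$, which has defect zero. Whenever a copy of $c_j$ is prepended, the current word begins with some $u_{j'}$, $j'\ge j$, and hence with $u_j$. So \eqref{eq:prepend} applies at every step. With \eqref{eq:tail} and \eqref{eq:digits} it gives
\begin{equation*}
\delta(wu_i)\le\delta(wu_J)\le\sum_{j=i}^Jk_j\eta_j\le(C_2+1)\varepsilon_i.
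\end{equation*}
By Lemma~\ref{lem:glue}(b) and \eqref{eq:compare},
\begin{equation}\label{eq:final}
\rho_n(\A)\ge\rho(B_w)\ge1-C_3\varepsilon_i,\qquad C_3=C_1+C_2+1.
\end{equation}
The constant $C_3$ depends on neither $i$ nor $n$.

\textit{Step 4: the size of the period.} Given $Q\ge e^{\kappa2^{j_0}}$, take the largest $i$ with $e^{\kappa2^i}\le Q$, and put $q=m_i\le Q$. Then $2^i>(\log Q)/(2\kappa)$, so
\begin{equation*}
\varepsilon_i\le Q^{-\alpha/(4\kappa)}=Q^{-2r}\le Q^{-r}.
\end{equation*}
Now \eqref{eq:final} is the required estimate. For the finitely many smaller values of $Q$, take $q=1$ and enlarge $C$ until $1-CQ^{-r}\le0$.
\end{proof}

\subsection{The sets of lengths that decide stability}

\begin{proof}[Proof of Theorem~\ref{thmD}]
Assume (1), and let $\gamma=\sup_{n\in\mathcal{L}}\rho_n(\bxi)<1$. As soon as $1-1/Q\ge\gamma$, each $q\le Q$ has a multiple $n\in\mathcal{L}$ with $\rho_n(\bxi)\le1-1/Q$. So Theorem~\ref{thmC} gives (2). The implication $(2)\Rightarrow(3)$ is clear.

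Suppose that (1) fails. Then $\mathcal{L}$ contains no multiple of some $q\ge2$. Choose $\tau$ with $\frac{q-2}{q-1}<\tau<\frac{q-1}{q}$. Comparing consecutive terms shows that the sequence $k\tau^k$, $k\ge0$, attains its maximum only at $k=q-1$. Let $1/c$ be this maximum, and let $\bxi$ be i.i.d.\ and uniformly distributed on
\begin{equation*}
S_1=\tau\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad S_2=c\begin{pmatrix}0&0\\1&0\end{pmatrix}.
\end{equation*}
Up to a cyclic permutation, a product of length $n$ is either $S_1^n$, whose spectral radius is $\tau^n$, or
\begin{equation*}
S_2S_1^{k_1}\dotsm S_2S_1^{k_s},\qquad n=\sum_{i=1}^s(k_i+1).
\end{equation*}
The latter has rank at most one and trace $\prod_ick_i\tau^{k_i}$, which is therefore its spectral radius. If $q\nmid n$, then some $k_i$ differs from $q-1$. Hence
\begin{equation*}
\sup_{n\in\mathcal{L}}\rho_n(\bxi)\le\max\Big\{\tau,\ \max_{k\ne q-1}ck\tau^k\Big\}<1.
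\end{equation*}
But $\rho(S_2S_1^{q-1})=1$, so $\bxi$ is not uniformly exponentially stable. Thus (3) fails.

For the last assertion, index three distinct plane rotations $S_k$ by $k\in\mathbb{Z}/3\mathbb{Z}$. Fix an irrational number $\beta$, and put $\ell_n=\lfloor3\{n\beta\}\rfloor$, where $\{\cdot\}$ is the fractional part. Let $\zeta$ be uniform on $\mathbb{Z}/3\mathbb{Z}$, and set $\xi_n=S_{\zeta+\ell_n}$. This is a Markov chain with uniform initial distribution, whose transition matrices are permutation matrices. All its products have norm $1$, so it is not uniformly exponentially stable.

If $\xi_m=\xi_{m+n}$, then $\ell_m=\ell_{m+n}$, which forces $\operatorname{dist}(n\beta,\mathbb{Z})<1/3$. So there are no non-ignorable closed paths with length in
\begin{equation*}
\mathcal{L}=\{n\ge1\colon\operatorname{dist}(n\beta,\mathbb{Z})\ge1/3\}.
\end{equation*}
This set contains a multiple of every $q$, because the multiples of $q\beta$ are dense modulo $1$.
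\end{proof}

\section{Concluding remarks}\label{sec5}

A constant transition sign matrix is not needed for the criterion \eqref{eq:dhh}. Its effect is on the lengths that must be examined.
\begin{itemize}
\item For an arbitrary finite-state chain, a bound $\gamma<1$ on a sufficiently long initial segment of $q,2q,3q,\dotsc$ implies stability. The length of the segment and the stability constants do not depend on the transition probabilities.
\item For a constant sign matrix, it is enough to test one multiple of each integer. No set of lengths that misses all multiples of some integer works for all such chains.
\end{itemize}

The integer $M$ in Theorem~\ref{thmA} comes from compactness, and the constant $C$ in Theorem~\ref{thmC} comes from the Borel--Cantelli lemma. Our proofs give no explicit bound for either.

\begin{que}
For fixed $d$, $K$ and $b$, can the integer $M(d,K,b,\gamma)$ in Theorem~\ref{thm:finite} be bounded by a polynomial in $1/(1-\gamma)$?
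\end{que}

\begin{thebibliography}{99}

\bibitem{Atk} G.~Atkinson, Recurrence of co-cycles and random walks, J. London Math. Soc. (2) 13 (1976) 486--488.

\bibitem{AB} A.~Avila, J.~Bochi, A formula with some applications to the theory of Lyapunov exponents, Israel J. Math. 131 (2002) 125--137.

\bibitem{BW} M.\,A.~Berger, Y.~Wang, Bounded semigroups of matrices, Linear Algebra Appl. 166 (1992) 21--27.

\bibitem{BQ} X.~Bressaud, A.~Quas, Rate of approximation of minimizing measures, Nonlinearity 20 (2007) 845--853.

\bibitem{Bre} E.~Breuillard, On the joint spectral radius, arXiv:2103.09089.

\bibitem{Bui} V.~Bui, A bound on the joint spectral radius using the diagonals, arXiv:2012.00598.

\bibitem{Dai} X.~Dai, A Gel'fand-type spectral radius formula and stability of linear constrained switching systems, Linear Algebra Appl. 436 (2012) 1099--1113; arXiv:1107.0124.

\bibitem{DHH} X.~Dai, T.~Huang, Y.~Huang, Exponential stability of nonhomogeneous matrix-valued Markovian chains, arXiv preprint, January 2014.

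\bibitem{DHH2} X.~Dai, T.~Huang, Y.~Huang, Exponential stability of matrix-valued Markov chains via nonignorable periodic data, Trans. Amer. Math. Soc. 369 (2017) 5271--5292.

\bibitem{Els} L.~Elsner, The generalized spectral-radius theorem: an analytic-geometric proof, Linear Algebra Appl. 220 (1995) 151--159.

\bibitem{FLQ} G.~Froyland, S.~Lloyd, A.~Quas, Coherent structures and isolated spectrum for Perron--Frobenius cocycles, Ergodic Theory Dynam. Systems 30 (2010) 729--756.

\bibitem{GS} M.~Goldstein, W.~Schlag, H\"older continuity of the integrated density of states for quasi-periodic Schr\"odinger equations and averages of shifts of subharmonic functions, Ann. of Math. 154 (2001) 155--203.

\bibitem{Jun} R.~Jungers, The Joint Spectral Radius: Theory and Applications, Lecture Notes in Control and Information Sciences 385, Springer, Berlin, 2009.

\bibitem{Koz} V.~Kozyakin, The Berger--Wang formula for the Markovian joint spectral radius, Linear Algebra Appl. 448 (2014) 315--328.

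\bibitem{Mor10} I.\,D.~Morris, A rapidly-converging lower bound for the joint spectral radius via multiplicative ergodic theory, Adv. Math. 225 (2010) 3425--3445; arXiv:0906.0260.

\bibitem{Mor12} I.\,D.~Morris, The generalised Berger--Wang formula and the spectral radius of linear cocycles, J. Funct. Anal. 262 (2012) 811--824.

\bibitem{Mor13} I.\,D.~Morris, Mather sets for sequences of matrices and applications to the study of joint spectral radii, Proc. London Math. Soc. 107 (2013) 121--150.

\bibitem{OR} E.~Oreg\'on-Reyes, A new inequality about matrix products and a Berger--Wang formula, arXiv:1710.00639.

\bibitem{Sch} S.\,J.~Schreiber, On growth rates of subadditive functions for semiflows, J. Differential Equations 148 (1998) 334--350.

\bibitem{SWP} M.-H.~Shih, J.-W.~Wu, C.-T.~Pang, Asymptotic stability and generalized Gelfand spectral radius formula, Linear Algebra Appl. 252 (1997) 61--70.

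\bibitem{SS} R.~Sturman, J.~Stark, Semi-uniform ergodic theorems and applications to forced systems, Nonlinearity 13 (2000) 113--143.

\end{thebibliography}

\end{document}
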